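\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[leqno]{amsmath}
\usepackage{amsfonts,amsthm,amssymb}
\usepackage{float}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The Sharp Rate of Acceleration for Weakly-Quasi-Convex Functions: a Tilted Estimate Sequence Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, including the leading constant, the oracle complexity of minimizing $(\gamma,\mu)$-weakly-quasi-strongly-convex (strongly quasar-convex) functions that obey the descent inequality with constant $L$. We give a deterministic method, with one line search and one gradient per iteration, whose linear rate is strictly better than the rate $1-\gamma\sqrt{\mu/L}$ of Bu and Mesbahi whenever $0<\mu<L$. As $\mu/L\to0$, the exponent is larger by the factor $\sqrt{2/(2-\gamma)}$. We then prove that this exponent cannot be improved, even by randomized methods that observe the function and its gradient on a whole line or plane in every iteration. For $\mu=0$, the same construction shows that an $\varepsilon$-solution costs $(1+o(1))\gamma^{-1}\sqrt{2LR^2/\varepsilon}$ iterations, where $R$ is the initial distance.
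\end{abstract}

\section{Introduction}
The accelerated gradient method of Nesterov~\cite{nesterov} has the optimal order of convergence on smooth convex functions, and for these functions the optimal constants are now known as well~\cite{kimfessler,drori,vanscoy,taylordrori}. Acceleration also extends to the nonconvex \emph{weakly-quasi-convex} functions of Hardt {\em et al.}~\cite{hardt}, as was shown by Guminov {\em et al.}~\cite{guminov} and Nesterov {\em et al.}~\cite{ngg}. Bu and Mesbahi~\cite{bu} introduced weak estimate sequences and proved, with one line search per iteration, that
\begin{align}\label{eq:bm}
f(x_k)-f^*\le\min\Big\{\big(1-\gamma\sqrt{\mu/L}\big)^k,\ \frac4{(2+\gamma k)^2}\Big\}L\|x_0-x^*\|^2 .
\end{align}
Hinder {\em et al.}~\cite{hinder}, who call these functions \emph{quasar-convex}, obtained the same linear rate with a binary search. For $\mu=0$ they proved a lower bound for deterministic methods that matches the order of~\eqref{eq:bm}. To our knowledge, no deterministic method with a better linear rate has been found since. Randomization removes the line search, as Wang and Wibisono~\cite{wang} showed using the continuized method of~\cite{even}. In continuous time, Aujol {\em et al.}~\cite{aujol} gained a factor $\sqrt2$ in the exponent for quasi-strongly convex functions, which correspond to $\gamma=1$. Closest to our upper bound is the work of Hermant {\em et al.}~\cite{hermant}, who carry continuous-time arguments over to the continuized method and improve its rate by a constant factor, with guarantees that are probabilistic. These works leave open what the best possible rate is.

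In this paper we answer that question when smoothness means the descent inequality. This is the definition adopted in~\cite{hermant}, and it is all that the proof of~\eqref{eq:bm} uses. The answer is governed by
\begin{align}\label{eq:omega}
\omega=\gamma\sqrt{\frac{\mu}{2(2-\gamma)L}} .
\end{align}
As $\mu/L\to0$, reducing the distance to the minimizer by a factor $\varepsilon\le1/2$ takes
\[
(1+o(1))\,\omega^{-1}\operatorname{arcosh}(1/\varepsilon)
\]
iterations, uniformly in $\gamma$ and $\varepsilon$. In \S\ref{sec:upper} we attain this bound deterministically, by subtracting a small quadratic from the objective of the line search in~\cite{bu}. In \S\ref{sec:lower} we prove the matching lower bound for all randomized methods. These two results are the contribution of the paper; in view of~\cite{aujol,hermant}, we claim no priority for an improved exponent in continuous time or with randomization.

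\section{Preliminaries}
We minimize a continuously differentiable $f:\bb R^n\to\bb R$ with a global minimizer $x^*$ and $f^*=f(x^*)$, starting from a point $x_0$ with $\|x_0-x^*\|\le R$. Throughout, $0<\gamma\le1$ and $0\le\mu<L$.

\begin{definition}
We write $f\in\ca U_{L,\gamma,\mu}$ if, for all $x$ and $y$,
\begin{align}
f(x)&\le f(y)+\ip{\nabla f(y)}{x-y}+\frac L2\|x-y\|^2,\label{eq:descent}\\
f^*&\ge f(y)+\frac1\gamma\ip{\nabla f(y)}{x^*-y}+\frac\mu2\|x^*-y\|^2.\label{eq:quasi}
\end{align}
The class $\ca W_{L,\gamma,\mu}\subseteq\ca U_{L,\gamma,\mu}$ of~\cite{bu} consists of those $f$ whose gradient is also $L$-Lipschitz.
\end{definition}

We shall use the constants
\[
\sigma=\gamma\sqrt{\mu/L},\qquad m=\frac{\gamma\mu}{2-\gamma}.
\]
They satisfy $\gamma^2\mu\le m\le\gamma\mu$, $\mu+m=2m/\gamma$, and $2\omega=\gamma\sqrt{(\mu+m)/L}=\sigma\sqrt{2/(2-\gamma)}$. The role of $m$ is explained by the following observation from~\cite{hinder}.

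\begin{proposition}\label{prop:split}
Put $\bar f(x)=f(x)-f^*-\frac m2\|x-x^*\|^2$. Then~\eqref{eq:quasi} is equivalent to $\ip{\nabla\bar f(y)}{y-x^*}\ge\gamma\bar f(y)$. Moreover, $\bar f\ge0$ if $f\in\ca U_{L,\gamma,\mu}$.
\end{proposition}
\begin{proof}
The equivalence follows from $\gamma(\mu+m)=2m$. It implies that $t^{-\gamma}\bar f(x^*+t(x-x^*))$ is nondecreasing in $t>0$. This quantity is $O(t^{2-\gamma})$ as $t\to0$ by~\eqref{eq:descent}, so it is nonnegative.
\end{proof}

\section{Accelerated gradient descent for function class $\ca U_{L,\gamma,\mu}$}\label{sec:upper}
\subsection{Tilted Estimate Sequence}
Given points $y_k$ and weights $\alpha_k>0$, put $A_k=\sum_{i<k}\alpha_i$, $B_k=1+\mu A_k$, and
\[
\phi_k(x)=\frac12\|x-x_0\|^2+\sum_{i<k}\alpha_i\Big[f(y_i)+\frac1\gamma\ip{\nabla f(y_i)}{x-y_i}+\frac\mu2\|x-y_i\|^2\Big].
\]
Up to normalization, this is the weak estimate sequence of~\cite{bu}. Let $v_k$ be the minimizer of $\phi_k$ and $\phi_k^*$ its minimum. By~\eqref{eq:quasi},
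\begin{align}\label{eq:weak}
\phi_k^*+\frac{B_k}2\|v_k-x^*\|^2=\phi_k(x^*)\le A_kf^*+\frac{R^2}2 .
\end{align}
The usual argument maintains $A_kf(x_k)\le\phi_k^*$. Since $f$ grows quadratically, a weaker invariant suffices, and a weaker invariant permits larger weights. Fix $\delta\in(0,1]$ with $\delta\ge\sigma$, and define
\[
\theta=(1-\delta)m,\qquad D_k=B_k+\theta A_k,\qquad s_k=\frac{\theta B_k}{D_k},\qquad F_k(x)=f(x)-\frac{s_k}2\|x-v_k\|^2 .
\]
We call $F_k$ the \emph{tilted objective}. A quadratic is subtracted in a similar way in the Lyapunov functions of~\cite{aujol,taylordrori}.

\begin{proposition}\label{prop:invariant}
Let $\Gamma_k=\phi_k^*-A_kF_k(x_k)$ and $z_k=(B_kv_k+\theta A_kx_k)/D_k$, where $x_k$ is any point. Then
\[
\delta A_k\,(f(x_k)-f^*)+\frac{D_k}2\|z_k-x^*\|^2\le\frac{R^2}2-\Gamma_k .
\]
\end{proposition}
\begin{proof}
Substitute $\phi_k^*=A_kF_k(x_k)+\Gamma_k$ into~\eqref{eq:weak} and use the identity
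\[
B_k\|v_k-x^*\|^2-A_ks_k\|x_k-v_k\|^2=D_k\|z_k-x^*\|^2-\theta A_k\|x_k-x^*\|^2 .
\]
Proposition~\ref{prop:split} gives $\frac\theta2\|x_k-x^*\|^2\le(1-\delta)(f(x_k)-f^*)$, and the claim follows.
\end{proof}

\subsection{The algorithm and its rate}
The following method keeps $\Gamma_k\ge0$. For $\delta=1$ there is no tilt, and it reduces to the method of~\cite{bu} with their parameter $\gamma_0$ sent to infinity.

\begin{algorithm}[H]
\caption{Accelerated gradient descent with a tilted line search}\label{alg}
\begin{algorithmic}[1]
\State Set $A_0=0$ and $v_0=x_0$.
\For{$k=0,1,2,\dots$}
\State Set $A_{k+1}=A_k+\alpha_k$, where $\alpha_k>0$ solves
\begin{align}\label{eq:alpha}
(L-\theta)\alpha_k^2=\gamma^2(A_k+\alpha_k)(D_k+\delta\mu\alpha_k).
\end{align}
\State Let $y_k$ minimize $F_k$ over the segment $[v_k,x_k]$.
\State Set $v_{k+1}=\big(B_kv_k+\alpha_k\mu y_k-\frac{\alpha_k}{\gamma}\nabla f(y_k)\big)/B_{k+1}$.
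\State Set $x_{k+1}=\big(Ly_k-\nabla f(y_k)-s_{k+1}v_{k+1}\big)/(L-s_{k+1})$.
\EndFor
\end{algorithmic}
\end{algorithm}

The quadratic equation~\eqref{eq:alpha} has leading coefficient $L-\theta-\gamma^2\delta\mu\ge L-\mu>0$ and exactly one positive root. Also $s_k\le\theta<L$, so all steps are well defined. To estimate the weights, let $\rho$ be the nonnegative root of
\[
L\rho^2=\gamma^2\mu+\theta(\gamma-\rho)^2,\qquad\text{and let}\qquad
\omega_\delta=\frac\gamma2\sqrt{\frac{\mu+\theta}L}=\omega\sqrt{1-\frac{\gamma\delta}2}.
\]

\begin{lemma}\label{lem:weights}
We have $\alpha_k/A_{k+1}\ge\rho\ge\sigma$, and $\rho>\sigma$ if $\theta>0$. For $k\ge1$,
\[
A_k\ge\frac{\gamma^2}L\max\Big\{(1-\rho)^{1-k},\frac{k^2}4\Big\},\qquad(\mu+\theta)A_k\ge\sinh^2(\omega_\delta k).
\]
\end{lemma}
\begin{proof}
Since $\mu+\theta-2\theta/\gamma=\delta\mu$, equation~\eqref{eq:alpha} can be written as
\begin{align}\label{eq:alpha2}
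(L-\theta)\alpha_k^2=\gamma^2A_{k+1}\big(D_{k+1}-2\theta\alpha_k/\gamma\big).
\end{align}
The function $t\mapsto Lt^2-\gamma^2\mu-\theta(\gamma-t)^2$ is increasing for $t\ge0$. It is nonnegative at $t=\alpha_k/A_{k+1}$, by~\eqref{eq:alpha2} and $D_{k+1}\ge(\mu+\theta)A_{k+1}$. At $t=\sigma<\gamma$ it equals $-\theta(\gamma-\sigma)^2$. This proves the first assertion.

Next, \eqref{eq:alpha} gives $L\alpha_k^2\ge\gamma^2A_{k+1}$. Hence $A_1\ge\gamma^2/L$ and $\sqrt{A_{k+1}}-\sqrt{A_k}\ge\gamma/(2\sqrt L)$. Together with $A_k\le(1-\rho)A_{k+1}$, this gives the first bound on $A_k$.

For the last bound we may assume $\mu>0$. From $A_{k+1}\ge\alpha_k$ and $\theta+\gamma^2\delta\mu\ge\gamma^2\mu\ge L\omega_\delta^2$ we obtain $L(1-\omega_\delta^2)\alpha_k^2\ge\gamma^2A_{k+1}D_k$. Write $(\mu+\theta)A_k=\sinh^2\tau_k$ with $\tau_k\ge0$, so that $D_k=\cosh^2\tau_k$. Then
\[
\sinh(\tau_{k+1}-\tau_k)\sinh(\tau_{k+1}+\tau_k)=(\mu+\theta)\alpha_k\ge\frac{\omega_\delta}{\sqrt{1-\omega_\delta^2}}\cdot2\sinh\tau_{k+1}\cosh\tau_k .
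\]
The last factor is at least $\sinh(\tau_{k+1}+\tau_k)$. Therefore $\tau_{k+1}-\tau_k\ge\operatorname{artanh}\omega_\delta\ge\omega_\delta$.
\end{proof}

We now examine one iteration. Put
\[
\tilde\theta=\frac{L\theta}{L-\theta},\qquad P_k=\frac{B_k}{B_{k+1}+\tilde\theta A_{k+1}}\Big(\frac{\alpha_k}\gamma+\frac{\tilde\theta A_{k+1}}L\Big)>0 .
\]

\begin{lemma}\label{lem:step}
For any choice of $y_k$, the remaining steps of Algorithm~\ref{alg} give
\begin{align}\label{eq:step}
\Gamma_{k+1}-\Gamma_k\ge A_k\big[F_k(x_k)-F_k(y_k)\big]-P_k\ip{\nabla F_k(y_k)}{y_k-v_k}.
\end{align}
\end{lemma}
\begin{proof}
We omit the index $k$ and mark the index $k+1$ by a prime. Let $g=\nabla f(y)$, $d=y-v$ and $\tilde D=B'+\tilde\theta A'$. Completing the square shows that $v'=v+\frac\alpha{B'}(\mu d-g/\gamma)$ does minimize $\phi_{k+1}$, and that
\[
\phi_{k+1}^*=\phi_k^*+\alpha f(y)-\frac{\alpha B}{\gamma B'}\ip gd+\frac{\alpha\mu B}{2B'}\|d\|^2-\frac{\alpha^2}{2\gamma^2B'}\|g\|^2 .
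\]
The point $x'$ minimizes the upper bound on $F_{k+1}$ supplied by~\eqref{eq:descent} at $y$. Hence
\[
F_{k+1}(x')\le f(y)-\frac{\|g\|^2}{2L}-\frac{Ls'}{2(L-s')}\Big\|y-\frac gL-v'\Big\|^2,
\]
where
\[
\frac{Ls'}{L-s'}=\frac{\tilde\theta B'}{\tilde D},\qquad y-\frac gL-v'=\frac B{B'}d+\Big(\frac\alpha{\gamma B'}-\frac1L\Big)g .
\]
Collecting terms, we find
\[
\Gamma'-\Gamma\ge A[F(x)-f(y)]-P\ip gd+\frac Q2\|d\|^2+\frac W2\|g\|^2,
\]
with
\[
Q=\frac B{\tilde D}(\alpha\mu+\tilde\theta A'),\qquad
W=\frac1{\tilde D}\Big[\frac{A'(D'-2\theta\alpha/\gamma)}{L-\theta}-\frac{\alpha^2}{\gamma^2}\Big].
\]
By~\eqref{eq:alpha2}, $W=0$. Substituting $f(y)=F(y)+\frac s2\|d\|^2$ and $g=\nabla F(y)+sd$ yields~\eqref{eq:step} with the additional term $\frac12[Q-s(A+2P)]\|d\|^2$ on the right. Since $\tilde\theta-\theta=\theta\tilde\theta/L$,
\[
\frac{D\tilde D}{B^2}\big[Q-s(A+2P)\big]=\alpha\mu+\tilde\theta A'-\theta A-\frac{2\theta\alpha}\gamma-\frac{2\theta\tilde\theta A'}L=\delta\mu\alpha-\frac{\theta^2A'}{L-\theta}.
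\]
It remains to see that this is nonnegative, which is clear if $\delta=1$. Otherwise, $\theta\le(1-\delta)\gamma\mu$ and $\theta/L\le\sigma\le\delta$ give $\theta^2/(L-\theta)\le\mu\sigma^2\le\delta\mu\sigma$, while $\alpha\ge\sigma A'$ by Lemma~\ref{lem:weights}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $f\in\ca U_{L,\gamma,\mu}$, and let $\delta\in(0,1]$ satisfy $\delta\ge\sigma$. For every $k\ge1$, Algorithm~\ref{alg} gives
\[
f(x_k)-f^*\le\frac{LR^2}{2\delta\gamma^2}\min\Big\{(1-\rho)^{k-1},\frac4{k^2}\Big\},
\]
where $\rho>\gamma\sqrt{\mu/L}$ whenever $\mu>0$ and $\delta<1$. If $\mu>0$, then also
\[
\|z_k-x^*\|\le\frac R{\cosh(\omega_\delta k)},\qquad
f(x_k)-f^*\le\frac{\mu R^2}{\delta(2-\gamma)\sinh^2(\omega_\delta k)} .
\]
\end{theorem}
\begin{proof}
As in~\cite{ngg,bu}, a minimizer over the segment satisfies $F_k(y_k)\le F_k(x_k)$ and $\ip{\nabla F_k(y_k)}{y_k-v_k}\le0$. Thus $\Gamma_k\ge\Gamma_0=0$ by Lemma~\ref{lem:step}. Now apply Proposition~\ref{prop:invariant} and Lemma~\ref{lem:weights}, noting that $\mu+\theta\le2\mu/(2-\gamma)$.
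\end{proof}

\begin{remark}
With $\delta=\sigma$, the function error decays at least like $e^{-2\omega_\sigma k}$, and
\[
2\omega_\sigma=\sqrt{\frac{2-\gamma\sigma}{2-\gamma}}\;\gamma\sqrt{\frac\mu L}.
\]
For ill-conditioned problems this exceeds the exponent in~\cite{bu,hinder} by the factor $\sqrt{2/(2-\gamma)}$, which is $\sqrt2$ in the star-convex case $\gamma=1$. An iteration has the same cost as in~\cite{bu}.
\end{remark}

In the spirit of~\cite{even,wang}, the line search can be traded for a random point of the segment. The resulting method evaluates one gradient per iteration and no function values.

\begin{corollary}\label{cor:random}
Take $y_0=x_0$, and for $k\ge1$ take $y_k=v_k+\beta_k(x_k-v_k)$, where the $\beta_k\in[0,1]$ are independent with density $c_k\beta^{c_k-1}$ and $c_k=A_k/P_k$. Then all bounds of Theorem~\ref{thm:upper} hold in expectation.
\end{corollary}
\begin{proof}
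For each $k$ the iterates are bounded, so the expectations exist. The right side of~\eqref{eq:step} vanishes for $k=0$. For $k\ge1$, condition on the past and put $\psi(\beta)=F_k(v_k+\beta(x_k-v_k))$. The right side then has mean
\[
A_k\psi(1)-\bb E\big[A_k\psi(\beta_k)+P_k\beta_k\psi'(\beta_k)\big]=A_k\psi(1)-A_k\int_0^1\big(\beta^{c_k}\psi(\beta)\big)'\,d\beta=0 .
\]
Hence $\bb E\,\Gamma_k\ge0$, and we take expectations in Proposition~\ref{prop:invariant}.
\end{proof}

\section{A matching lower bound for function class $\ca U_{L,\gamma,\mu}$}\label{sec:lower}
To cover line searches and subspace searches, we give the method a strong oracle.

\begin{definition}
An $(N,q)$-method on $\bb R^n$ is a measurable, possibly randomized procedure that runs for $N$ rounds and then returns a point $\hat x$. In each round it adaptively selects an affine subspace of dimension at most $q$ and receives $f(x)$ and $\nabla f(x)$ for every $x$ in that subspace.
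\end{definition}

Ordinary first-order methods have $q=0$. Algorithm~\ref{alg} and the methods of~\cite{bu,hinder} have $q=1$, with one round per iteration.

We follow the standard plan of building a function whose coordinates are discovered one at a time and rotating it at random; see Carmon {\em et al.}~\cite{carmon}. The difficulty lies in the constant. A coordinate discovered with slope $g$ must lower the function by only about $g^2/(2L)$, the amount that a gradient step already guarantees, and yet~\eqref{eq:quasi} must hold everywhere. We achieve this with a minimum of many separable convex functions.

In this section, subscripts on $x$ and $y$ denote coordinates. Fix $\eta\in(0,1/100]$ with $1/\eta$ an integer, assume $0<m\le\eta$, and put
\[
\ell=\eta^{-5},\qquad\ell'=\ell-1+\eta^{-4}\in[\ell,(1+\eta)\ell],\qquad M=4\ell^3 .
\]

\subsection{A chain of convex pieces}
Let $e_0>\dots>e_J$ and $r_0>\dots>r_J$ be given. They represent the function value and the squared distance that remain after each of $J$ blocks of coordinates. Define slopes $g_b>0$ and lengths $p_b>0$ by
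\[
e_{b-1}-e_b=\tfrac12\ell g_b^2,\qquad r_{b-1}-r_b=\ell'p_b^2\qquad(1\le b\le J).
\]
We call these data \emph{admissible} if $g_1\ge\dots\ge g_J$, $0\le2e_J\le r_J$, and for every $b$,
\begin{align}\label{eq:adm}
\ell g_b^2\le p_b^2,\qquad m^2r_{b-1}\le\ell^{-6}g_b^2,\qquad(1-5\eta)g_bp_b\ge\gamma e_{b-1}+mr_{b-1}.
\end{align}
Assume this for now. Split the indices $1,\dots,K=\ell J$ into $J$ consecutive blocks of length $\ell$, and call the last index of each block a \emph{gate}. For $i$ in block $b$, put
\[
d_i=g_b,\qquad\zeta_i=\ell^{-3}g_b,\qquad
(a_i,\nu_i)=\begin{cases}(\eta^{-2}p_b,\ \eta^2g_b)&\text{if $i$ is a gate},\\(p_b,\ (1-\eta)g_b)&\text{otherwise},\end{cases}
\]
except that $d_K=(g_J^2+2e_J)^{1/2}$ and $a_K=(\eta^{-4}p_J^2+r_J)^{1/2}$. Let $E_j=\frac12\sum_{i>j}d_i^2$. Then
\[
E_{\ell(b-1)}=e_{b-1},\qquad\sum_{i>\ell(b-1)}a_i^2=r_{b-1},\qquad ma_i\le\zeta_i\le\eta a_i,\qquad\nu_i\le\eta a_i,\qquad d_i\le a_i .
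\]
The vector $a=(a_i)$ will be the minimizer. We use three kinds of convex functions of one variable, each with a $1$-Lipschitz derivative:
\begin{gather*}
w_\xi(t)=\tfrac12(\xi-t)_+^2-\tfrac12\xi^2,\qquad
\psi_i(t)=-\int_0^t\min\{\nu_i,(d_i-s)_+\}\,ds,\\
u_i(t)=ma_it+\tfrac12(-t-\zeta_i)_+^2 .
\end{gather*}
Since $\nu_i\le(1-\eta)d_i$, we have $\psi_i(t)=-\nu_it$ for $t\le\eta d_i$, and
\begin{align}\label{eq:gain}
\psi_i(t)-w_\xi(t)\ge\int_0^{\eta d_i}(\eta d_i-s)\,ds=\tfrac12\eta^2d_i^2\qquad(t\ge\eta d_i,\ \xi\ge d_i).
\end{align}
For $\lambda\ge0$ we have $-\lambda t-\frac12(-t-\zeta_i)_+^2\le\lambda\zeta_i+\frac12\lambda^2$. Taking $\lambda=ma_i$ and $\lambda=\nu_i+ma_i$, and noting that $\psi_i\le0\le u_i$ on $[0,\infty)$, we get
\begin{align}\label{eq:cost}
u_i\ge-2\zeta_i^2\ \text{ for all $i$},\qquad\psi_i-u_i\le4\eta^4g_b^2\ \text{ for the gate $i$ of block $b$}.
\end{align}

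A \emph{piece} is indexed by $j\in\{1,\dots,K+1\}$ and a set $S\subseteq\{1,\dots,j-1\}$ containing every gate smaller than $j$. For $i\in S$, let $i^-$ be its predecessor in $S\cup\{0\}$ and put $\xi_i=\sqrt{2(E_{i^-}-E_i)}$. As no gate is skipped, $d_i\le\xi_i\le\min\{\sqrt\ell\,d_i,a_i\}$. Define
\[
H_{j,S}(x)=E_0-\frac2{\ell^2}E_{j-1}+\sum_{i\in S}w_{\xi_i}(x_i)+\psi_j(x_j)+\sum_{i>j}u_i(x_i),\qquad H=\min_{j,S}H_{j,S},
\]
where the term $\psi_j$ is absent if $j=K+1$. With $\max\emptyset=0$, telescoping gives
\begin{align}\label{eq:telescope}
E_0+\sum_{i\in S}w_{\xi_i}(x_i)=E_{\max S}+\frac12\sum_{i\in S}(\xi_i-x_i)_+^2 .
\end{align}
Informally, the coordinates in $S$ have been used up, coordinate $j$ supplies the slope required by~\eqref{eq:quasi}, and the later ones are hidden. A gate is long, so it can supply that slope at almost no cost.

\begin{lemma}\label{lem:pieces}
The pieces have the following properties.
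\begin{enumerate}
\item[(a)] $H_{j,S}\ge(1-\eta)E_j$ for $j\le K$, and $H_{K+1,S}\ge0$.
\item[(b)] If $H_{j,S}(x)=H(x)$, then $\ip{\nabla H_{j,S}(x)}{x-a}\ge\gamma H(x)+\frac12\|\nabla H_{j,S}(x)\|^2$.
\item[(c)] If $1\le k\le K$ and $|x_i|\le\zeta_i$ for all $i\ge k$, then $H(x)$ is attained by a piece with $j\le k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $j=K+1$ use~\eqref{eq:telescope}. Let $j\le K$. The function $\psi_j$ is nonincreasing, so letting $t\to\infty$ in~\eqref{eq:gain} with $\xi=d_j$ gives $\psi_j\ge-\frac12(1-\eta^2)d_j^2$. By~\eqref{eq:cost} and~\eqref{eq:telescope},
\[
H_{j,S}\ge(1-2\ell^{-2})\big(E_j+\tfrac12d_j^2\big)-\tfrac12(1-\eta^2)d_j^2-4\ell^{-6}E_j\ge(1-\eta)E_j .
\]

(b) We first show that a minimal piece with $j\le K$ has $x_j\le\eta d_j$. Suppose not, and let $j'$ be the first gate after $j$, or $j'=K+1$ if $j=K$. Then $j'-j\le\ell$. By~\eqref{eq:gain}, \eqref{eq:cost} and the monotonicity of $g_b$,
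\[
H_{j',S\cup\{j\}}(x)-H_{j,S}(x)\le d_j^2\Big(\frac1\ell-\frac{\eta^2}2+\frac2{\ell^5}+4\eta^4\Big)<0 .
\]
Here the four terms account for the constant, the coordinate $j$, the coordinates strictly between $j$ and $j'$, and the coordinate $j'$. This contradicts minimality.

Now write the piece in the form given by~\eqref{eq:telescope}. For each summand $\varphi$, a function of $t=x_i$, we bound $\Lambda=\varphi'(t)(t-a_i)-\gamma\varphi(t)-\frac12\varphi'(t)^2$ from below.
\begin{itemize}
\item For $\varphi=\frac12(\xi_i-t)_+^2$, we have $\Lambda\ge0$ because $\xi_i\le a_i$.
\item For $\varphi=u_i$, put $\lambda=(-t-\zeta_i)_+$. Using $t\ge-\lambda-\zeta_i$, $-\lambda t\ge\lambda^2$ and $u_i'(t)^2\le m^2a_i^2+\lambda^2$,
\[
\Lambda\ge-ma_i(\lambda+\zeta_i)-ma_i^2+\lambda a_i-\tfrac12m^2a_i^2\ge-(1+2\eta)ma_i^2 .
\]
\item For $\varphi=\psi_j$, with $j$ in block $b$ and $t\le\eta d_j$,
\[
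\Lambda=\nu_j\big(a_j-(1-\gamma)t-\tfrac12\nu_j\big)\ge(1-2\eta)\nu_ja_j\ge(1-3\eta)g_bp_b .
\]
\end{itemize}
If $j=K+1$, only the first kind occurs and the constant term is zero. Otherwise the constant term is at most $E_{\max S}\le e_{b-1}$, so the two sides of (b) differ by at least
\[
(1-3\eta)g_bp_b-\gamma e_{b-1}-(1+2\eta)mr_{b-1}.
\]
This is nonnegative by~\eqref{eq:adm}.

(c) Let $j>k$ and $S'=\{i\in S:i<k\}$. Then $H_{j,S}(x)-H_{k,S'}(x)$ equals
\[
\sum_{i=k}^{j-1}\frac{d_i^2}{\ell^2}+\sum_{i\in S\setminus S'}w_{\xi_i}(x_i)+\psi_j(x_j)-\psi_k(x_k)-\sum_{i=k+1}^{\min\{j,K\}}u_i(x_i).
\]
We have $w_{\xi_i}(x_i)\ge-\xi_i\zeta_i\ge-\sqrt\ell\,d_i^2/\ell^3$. For $i\ge k$ in block $b$, both $|\psi_i(x_i)|$ and $|u_i(x_i)|$ are at most $g_b^2/\ell^3$, where $g_b\le d_i$, and $g_b\le d_{i-1}$ if $i>1$. Charge $\psi_k$ to the index $k$, $\psi_j$ to $j-1$, $w_{\xi_i}$ to $i$, and $u_i$ to $i-1$. Each index $i\in[k,j-1]$ is charged at most $(\sqrt\ell+3)d_i^2/\ell^3\le d_i^2/\ell^2$, so the difference is nonnegative.
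\end{proof}

\subsection{Smoothing and rotation}
We remove the kinks of $H$ by the sup-convolution of Lasry and Lions~\cite{lasry}:
\[
h(x)=\max_{y}\Big\{H(y)-\frac M2\|y-x\|^2\Big\}.
\]

\begin{lemma}\label{lem:smooth}
The gradient of $h$ is Lipschitz, and $-MI\preceq\nabla^2h\preceq(1+\eta)I$ almost everywhere. Moreover,
\[
\ip{\nabla h(x)}{x-a}\ge\gamma h(x),\qquad0\le h(x)\le\|x-a\|^2,\qquad\|\nabla h(x)\|\le4\|x-a\| .
\]
For $1\le k\le K$ there is a $C^1$ function $G_k$ on $\bb R^k$ such that, whenever $|x_i|\le\zeta_i/2$ for all $i\ge k$,
\begin{align}\label{eq:chain}
h(x)-m\ip ax=G_k(x_1,\dots,x_k)\qquad\text{and}\qquad h(x)\ge(1-\eta)E_k .
\end{align}
\end{lemma}
\begin{proof}
The function $H-\frac12\|\cdot\|^2$ is a minimum of concave functions, so the maximizer $y$ exists and is unique. The function $h+\frac M2\|\cdot\|^2$ is a supremum of affine functions, hence convex. On the other hand,
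\[
h(x)-\frac M{2(M-1)}\|x\|^2=\max_y\Big\{H(y)-\frac12\|y\|^2-\frac{M-1}2\Big\|y-\frac{Mx}{M-1}\Big\|^2\Big\}
\]
is concave, as a partial maximum of a jointly concave function. This proves the first assertion, and $\nabla h(x)=M(y-x)$. By optimality of $y$, this vector is a convex combination of gradients of pieces that are minimal at $y$. Lemma~\ref{lem:pieces}(b) and the convexity of $\|\cdot\|^2$ now give
\[
\ip{\nabla h(x)}{x-a}\ge\gamma H(y)+\Big(\frac12-\frac1M\Big)\|\nabla h(x)\|^2\ge\gamma h(x)+\frac14\|\nabla h(x)\|^2 .
\]
Since $h\ge H\ge0$, this yields the gradient bound and $h(a)=0$. The curvature bound then gives $h(x)\le\|x-a\|^2$.

Let $H^k\ge H$ be the minimum of the pieces with $j\le k$, and let $h^k\ge h$ be its sup-convolution. Take $x$ as in~\eqref{eq:chain}, and let $y$ be the maximizer for $h^k(x)$. For $i\ge k$ in block $b$, the number $M(y_i-x_i)$ is a convex combination of $\psi_i'(y_i)$ and $u_i'(y_i)$. Hence $|y_i|\le\zeta_i/2+(g_b+|y_i|)/M$, which implies $|y_i|\le\zeta_i$. By Lemma~\ref{lem:pieces}(c), $H(y)=H^k(y)$, and therefore
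\[
h(x)=h^k(x)\ge H^k(x)\ge(1-\eta)E_k .
\]
Finally, $H^k(y)$ is a function of $y_1,\dots,y_k$ plus $\sum_{i>k}u_i(y_i)$, so the maximization separates. Each coordinate $i>k$ contributes $ma_ix_i+m^2a_i^2/(2M)$, which proves~\eqref{eq:chain}.
\end{proof}

Next we embed $h$ in $\bb R^n$ and make distant queries uninformative. Suppose that $r_0\le R^2$. Let $U\in\bb R^{n\times K}$ have orthonormal columns $U_1,\dots,U_K$, and put $x^*=Ua$, so that $\|x^*\|\le R$. Fix a smooth $\chi_0:\bb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For a small $\epsilon_0>0$, let $\chi(x)=\chi_0\big(\epsilon_0\ln(\epsilon_0\|x\|/R)\big)$, with $\chi(0)=1$. Thus $\chi=1$ for $\|x\|\le R/\epsilon_0$, and $\chi=0$ for $\|x\|\ge R':=Re^{1/\epsilon_0}/\epsilon_0$. Define
\begin{align}\label{eq:hard}
f_U(x)=\frac m2\big(\|x\|^2+\|a\|^2\big)+\frac\eta2(\|x\|-R)_+^2+\chi(x)\Big[h(U^\top x)-m\ip{x^*}x\Big].
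\end{align}

\begin{lemma}\label{lem:embed}
If $\epsilon_0$ is small enough in terms of $\eta$, then $f_U\in\ca U_{1+4\eta,\gamma,\mu}$ with minimizer $x^*$ and minimum $0$, and $\nabla f_U$ is $(M+1)$-Lipschitz. Moreover, $f_U(x)\ge h(U^\top x)$ if $\|x\|\le R/\epsilon_0$, and $f_U(x)\ge R^2$ otherwise.
\end{lemma}
\begin{proof}
The function $\varrho(x)=\frac\eta2(\|x\|-R)_+^2$ is convex, has an $\eta$-Lipschitz gradient, and satisfies $\ip{\nabla\varrho(x)}{x-x^*}\ge2\varrho(x)$. We have
\[
\bar f(x):=f_U(x)-\frac m2\|x-x^*\|^2=\varrho(x)+\chi(x)h(U^\top x)+(1-\chi(x))\,m\ip{x^*}x .
\]
For $\|x\|\le R/\epsilon_0$, Lemma~\ref{lem:smooth} gives $\ip{\nabla\bar f(x)}{x-x^*}\ge\gamma\bar f(x)$ and $\bar f(x)\ge h(U^\top x)\ge0$. Also $\bar f(x^*)=0$.

Let $\|x\|\ge R/\epsilon_0$; the implied constants below are absolute. The bracket in~\eqref{eq:hard} is $O(\|x\|^2)$ and its gradient is $O(\|x\|)$, while $\|\nabla\chi\|=O(\epsilon_0/\|x\|)$, $\|\nabla^2\chi\|=O(\epsilon_0/\|x\|^2)$ and $\|x^*\|\le\epsilon_0\|x\|$. Consequently both $\bar f(x)$ and $\ip{\nabla\bar f(x)}{x-x^*}-\gamma\bar f(x)$ are at least $\varrho(x)-O(\epsilon_0\|x\|^2)$. For small $\epsilon_0$ this exceeds $\eta\|x\|^2/8\ge R^2$. Proposition~\ref{prop:split} now gives~\eqref{eq:quasi}.

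By the same estimates, the terms of $\nabla^2f_U$ that involve derivatives of $\chi$ have norm $O(\epsilon_0)\le\eta$. So almost everywhere the eigenvalues of $\nabla^2f_U$ lie between $-M-\eta$ and $m+\eta+(1+\eta)+\eta\le1+4\eta$.
\end{proof}

\subsection{The lower bound and the resulting complexity}
\begin{theorem}\label{thm:lower}
For every $\eta$ as above there is a constant $C$, depending only on $\eta$, with the following property. Let $0<\mu\le L/C$, $N\ge C/\gamma$, $q\ge0$ and $R>0$, and let $n$ be sufficiently large in terms of these parameters. For every $(N,q)$-method on $\bb R^n$ and for each of the two inequalities
\[
\|\hat x-x^*\|\ge\frac{(1-\eta)R}{\cosh\big((1+14\eta)\omega N\big)},\qquad
f(\hat x)-f^*\ge\frac{(1-2\eta)\,\mu R^2}{(2-\gamma)\sinh^2\big((1+14\eta)\omega N\big)},
\]
there is $f\in\ca U_{L,\gamma,\mu}$, with $\|x_0-x^*\|\le R$ and a $CL$-Lipschitz gradient, on which that inequality holds with probability at least $1-\eta$.
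\end{theorem}
\begin{proof}
After translating and rescaling $f$, we may assume that the starting point is $0$ and $L=1+4\eta$. Put $\kappa=\mu+m$ and $\bar\omega=\gamma\sqrt\kappa/2=\omega\sqrt L$. By taking $C$ large, we make $\kappa$ and $1/(\gamma N)$ as small as we wish in terms of $\eta$.

\emph{Choice of the data.} Let $J=\lceil(N+2)/\ell\rceil$, $\Delta=(1+9\eta)\ell\bar\omega$ and $t_b=\eta N\bar\omega+b\Delta$. Then $T=t_J$ satisfies
\[
\bar\omega N\le T\le(1+11\eta)\bar\omega N\le(1+14\eta)\omega N .
\]
Define
\[
r_b=R^2-c\tanh t_b,\qquad e_b=\frac\kappa2\big(c\coth t_b-R^2\big).
\]
For the first inequality take $c=R^2\tanh T$, which gives $e_J=0$ and $r_J=R^2/\cosh^2T$. For the second take $c=(1+\kappa)R^2/(\kappa\coth T+\tanh T)$, which gives
\begin{align}\label{eq:eJ}
2e_J=r_J=\frac{\kappa R^2}{\kappa+(1+\kappa)\sinh^2T}\ge\frac{(1-\eta)\kappa R^2}{\sinh^2T},
\end{align}
because $\sinh^2T\ge\kappa\gamma^2N^2/4$. In both cases $r_0\le R^2$, and
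\[
g_b^2=\frac{\kappa c\sinh\Delta}{\ell\sinh t_{b-1}\sinh t_b},\qquad
p_b^2=\frac{c\sinh\Delta}{\ell'\cosh t_{b-1}\cosh t_b},\qquad
\gamma e_b+mr_b=\frac{2mc}{\sinh2t_b}.
\]
In particular $g_b$ decreases. The first condition in~\eqref{eq:adm} holds because
\[
\frac1\kappa\ge\frac{p_b^2}{g_b^2}\ge\frac{\tanh^2t_0}{2\kappa}\ge\min\Big\{\frac1{8\kappa},\frac{(\eta\gamma N)^2}{32}\Big\}\ge\ell .
\]
For the third, note that $\sqrt\kappa\,\bar\omega=m$ and $\sinh2t_b/\sinh2t_{b-1}\le e^{2\Delta+\Delta/t_0}\le1+\eta$. Hence
\[
g_bp_b\ge\frac{1+9\eta}{1+\eta}\cdot\frac{2mc}{\sinh2t_b}\ge\frac{1+9\eta}{(1+\eta)^2}\,(\gamma e_{b-1}+mr_{b-1}),
\]
and $(1-5\eta)(1+9\eta)\ge(1+\eta)^2$. The second follows from $m^2r_{b-1}\le mg_bp_b\le\sqrt\kappa\,g_b^2$. The data are therefore admissible.

\emph{One coordinate per round.} Choose $U$ uniformly at random, independently of the method's random seed. Let $f_U^k$ be given by~\eqref{eq:hard} with the bracket replaced by $G_k(\ip{U_1}x,\dots,\ip{U_k}x)$. Consider the auxiliary run in which round $k$ is answered using $f_U^k$. Let $V_k$ be the linear span of the subspace selected in round $k$, and let $V_{N+1}$ be the span of the output. Then $V_k$ is determined by the seed and $U_1,\dots,U_{k-1}$. Conditionally on these, each $U_i$ with $i\ge k$ is uniform on the unit sphere of a space of dimension at least $n-K$, so
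\[
\bb E\,\|\mathrm{Proj}_{V_k}U_i\|^2\le\frac{q+1}{n-K}.
\]
For large $n$, Markov's inequality and a union bound show that, with probability at least $1-\eta$,
\[
\|\mathrm{Proj}_{V_k}U_i\|\le\frac{\zeta_i}{4R'}\qquad\text{for all $k\le N+1$ and $k\le i\le K$}.
\]
On this event $f_U=f_U^k$ in a neighborhood of every $x\in V_k$. Indeed, this follows from~\eqref{eq:chain} if $\|x\|\le R'$, and from $\chi=0$ otherwise. By induction on the rounds, the true run on $f_U$ coincides with the auxiliary run.

\emph{The error of the output.} We work on the same event. If $\|\hat x\|>R/\epsilon_0$, then $\|\hat x-x^*\|\ge R\ge\sqrt{r_J}$ and $f_U(\hat x)\ge R^2\ge e_J$. Otherwise, since $N+1<K$, Lemma~\ref{lem:embed} and~\eqref{eq:chain} give
\[
\|\hat x-x^*\|\ge a_K-\zeta_K\ge(1-\eta)\sqrt{r_J},\qquad f_U(\hat x)\ge(1-\eta)E_{N+1}\ge(1-\eta)e_J .
\]
For the respective choices of $c$ these imply the stated inequalities, by the bound on $T$, \eqref{eq:eJ}, and $\kappa/2=\mu/(2-\gamma)$. Averaging over $U$, we find a fixed $U$ for which the probability over the seed is at least $1-\eta$.
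\end{proof}

Combining the two theorems determines the complexity. Fix $q\ge1$. By the \emph{complexity} of a task we mean the least $N$ such that, in every dimension, some $(N,q)$-method succeeds with probability at least $1/2$ on every $f\in\ca U_{L,\gamma,\mu}$ with $\|x_0-x^*\|\le R$.

\begin{corollary}\label{cor:sharp}
The following hold uniformly in $\gamma\in(0,1]$, and in each case Algorithm~\ref{alg} attains the stated count deterministically.
\begin{enumerate}
\item[(a)] For $\mu>0$ and $\mu/L\to0$, the complexity of achieving $\|\hat x-x^*\|\le\varepsilon R$ is, uniformly in $\varepsilon\le1/2$,
\[
(1+o(1))\,\frac1\gamma\sqrt{\frac{2(2-\gamma)L}\mu}\,\operatorname{arcosh}\frac1\varepsilon .
\]
\item[(b)] As $\mu/L\to0$ and $\mu R^2/\varepsilon\to\infty$, the complexity of achieving $f(\hat x)-f^*\le\varepsilon$ is
\[
(1+o(1))\,\frac1\gamma\sqrt{\frac{(2-\gamma)L}{2\mu}}\,\ln\frac{\mu R^2}\varepsilon .
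\]
\item[(c)] For $\mu=0$ and $LR^2/\varepsilon\to\infty$, the complexity of achieving $f(\hat x)-f^*\le\varepsilon$ is
\[
(1+o(1))\,\frac1\gamma\sqrt{\frac{2LR^2}\varepsilon}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
For the upper bounds apply Theorem~\ref{thm:upper}, with $\delta=\sigma$ in (a), $\delta=\max\{\sigma,1/\ln(\mu R^2/\varepsilon)\}$ in (b), and $\delta=1$ in (c). In each case $\gamma$ times the stated count tends to infinity. So Theorem~\ref{thm:lower} eventually applies with $N$ equal to any fixed fraction of that count, and with $\eta$ arbitrarily small. This gives the lower bounds in (a) and (b). For (c), use $\ca U_{L,\gamma,\mu}\subseteq\ca U_{L,\gamma,0}$ and let $\mu\downarrow0$ with $N$ fixed. The second bound of Theorem~\ref{thm:lower} then tends to $\frac{1-2\eta}{(1+14\eta)^2}\cdot\frac{2LR^2}{\gamma^2N^2}$.
\end{proof}

\begin{remark}
In (c) the method has no tilt and its analysis is the classical one; the new statement is that its constant is optimal. On convex functions, the optimized gradient method~\cite{kimfessler} and the information-theoretic exact method~\cite{taylordrori} need asymptotically fewer iterations than (c) and (a) with $\gamma=1$, by the factor $\sqrt2$. Under~\eqref{eq:descent}, these gains therefore do not extend from convex to star-convex functions.
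\end{remark}

\section{Concluding remarks}
Tilting the line search improves the linear rate in~\eqref{eq:bm} for all $0<\mu<L$, and for ill-conditioned problems the resulting exponent is optimal on $\ca U_{L,\gamma,\mu}$. Theorem~\ref{thm:upper} applies unchanged to the smaller class $\ca W_{L,\gamma,\mu}$. For that class, Theorem~\ref{thm:lower} with $\eta=1/100$ and $L/C$ in place of $L$ shows that the counts in Corollary~\ref{cor:sharp} are optimal up to an absolute constant. We have not determined that constant. By Theorem~\ref{thm:lower}, any further improvement of the leading term must make use of the lower bound $-L$ on the curvature.

\begin{thebibliography}{99}
\bibitem{aujol} J.-F. Aujol, C. Dossal, and A. Rondepierre. Convergence rates of the heavy ball method for quasi-strongly convex optimization. \emph{SIAM J. Optim.}, 32, 2022.
\bibitem{bu} J. Bu and M. Mesbahi. A note on Nesterov's accelerated method in nonconvex optimization: a weak estimate sequence approach. arXiv:2006.08548, 2020.
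\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.
\bibitem{drori} Y. Drori. The exact information-based complexity of smooth convex minimization. \emph{J. Complexity}, 39, 2017.
\bibitem{even} M. Even, R. Berthier, F. Bach, N. Flammarion, P. Gaillard, H. Hendrikx, L. Massouli\'e, and A. Taylor. Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms. In \emph{NeurIPS}, 2021.
\bibitem{guminov} S. Guminov, A. Gasnikov, and I. Kuruzov. Accelerated methods for weakly-quasi-convex optimization problems. \emph{Comput. Manag. Sci.}, 20, 2023. First preprint 2017.
\bibitem{hardt} M. Hardt, T. Ma, and B. Recht. Gradient descent learns linear dynamical systems. \emph{J. Mach. Learn. Res.}, 19, 2018.
\bibitem{hermant} J. Hermant, J.-F. Aujol, C. Dossal, L. Huang, and A. Rondepierre. Continuized Nesterov acceleration for non-convex optimization. arXiv:2512.16533, 2025.
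\bibitem{hinder} O. Hinder, A. Sidford, and N. S. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. In \emph{COLT}, 2020. arXiv:1906.11985.
\bibitem{kimfessler} D. Kim and J. A. Fessler. Optimized first-order methods for smooth convex minimization. \emph{Math. Program.}, 159, 2016.
\bibitem{lasry} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 55, 1986.
\bibitem{nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{ngg} Y. Nesterov, A. Gasnikov, S. Guminov, and P. Dvurechensky. Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. \emph{Optim. Methods Softw.}, 36, 2021.
\bibitem{taylordrori} A. Taylor and Y. Drori. An optimal gradient method for smooth strongly convex minimization. \emph{Math. Program.}, 199, 2023.
\bibitem{vanscoy} B. Van Scoy, R. A. Freeman, and K. M. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. \emph{IEEE Control Syst. Lett.}, 2, 2018.
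\bibitem{wang} J.-K. Wang and A. Wibisono. Continuized acceleration for quasar convex functions in non-convex optimization. In \emph{ICLR}, 2023. arXiv:2302.07851.
\end{thebibliography}
\end{document}
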